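\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\HH}{\mathcal H}
\newcommand{\GG}{\mathcal G}
\newcommand{\KK}{\mathcal K}
\newcommand{\XX}{\mathcal X}
\newcommand{\NN}{\mathbb N}
\newcommand{\RR}{\mathbb R}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\gra}{\operatorname{gra}}
\newcommand{\scal}[2]{\langle{#1}\mid{#2}\rangle}
\newcommand{\infconv}{\mathbin{\square}}
\renewcommand{\labelenumi}{\rm(\roman{enumi})}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{\sffamily The Exact Error Tolerance of a Primal-Dual Algorithm
for Parallel Sums of Linearly Composed Monotone Operators}
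\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Becker and Combettes proved that their splitting algorithm for inclusions
with parallel sums converges strongly under uniform monotonicity,
provided that the evaluation errors are summable. We obtain the same
conclusions, for the same algorithm and all its admissible step sizes,
under a strictly weaker condition on the errors. When the uncomposed part
of the inclusion is strongly monotone and the step sizes converge, we
find the exact condition: errors of size at most $\varepsilon_n$ preserve
the convergence of the primal iterates in every such problem if and only
if $\sum_{i<n}\varepsilon_i(n-i)^{-1/4}\to0$. For decreasing tolerances,
this means $\varepsilon_n=o(n^{-3/4})$. Sufficiency follows from a
last-iterate estimate, and a single quadratic problem attains this
estimate up to a constant factor.
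\end{abstract}

{\bfseries Keywords}
forward-backward-forward algorithm, monotone operator, nonsummable
errors, parallel sum, primal-dual splitting, strong convergence

{\bfseries Mathematics Subject Classifications (2020)}
Primary 47H05; Secondary 47J25, 65K05, 90C25.

\section{Introduction}

Let $A$ be a maximally monotone operator on a real Hilbert space $\HH$.
In 1976, Rockafellar \cite{Rock76} showed that the proximal point
algorithm still finds a zero of $A$ when the $n$th resolvent is evaluated
with an error of norm at most $\varepsilon_n$, provided that
\begin{equation}
\label{e:sum}
\sum_{n\in\NN}\varepsilon_n<+\infty.
\end{equation}
This requirement was carried over to primal-dual splitting methods,
first for inclusions such as
\begin{equation}
0\in Ax+\sum_{k=1}^r(L_k^*\circ B_k\circ L_k)x
\end{equation}
in \cite{Bric11}, and then for models with Lipschitzian terms and
parallel sums $B\infconv D=(B^{-1}+D^{-1})^{-1}$ in \cite{Comb12}. It is
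also the error model used by Becker and Combettes \cite{Beck14} for the
following problem, for which further algorithms appear in \cite{Botr16}.

\begin{problem}
\label{prob:1}
The spaces $\HH$, $(\GG_k)_{1\leq k\leq r}$, and
$(\KK_k)_{1\leq k\leq r}$ are real Hilbert spaces, and $z\in\HH$. The
operators $A$, $B_k$, and $D_k$ are maximally monotone on $\HH$, $\GG_k$,
and $\KK_k$, respectively, $C\colon\HH\to\HH$ is monotone and
$\mu$-Lipschitzian, and $L_k\colon\HH\to\GG_k$ and
$M_k\colon\HH\to\KK_k$ are linear and bounded. Set
\begin{gather}
P=A+\sum_{k=1}^r\big((L_k^*\circ B_k\circ L_k)\infconv
(M_k^*\circ D_k\circ M_k)\big)+C,\\
\beta=\mu+\Big(\sum_{k=1}^r\|L_k\|^2+
\max_{1\leq k\leq r}\big(\|L_k\|^2+\|M_k\|^2\big)\Big)^{1/2}.
\end{gather}
Given that $\beta>0$ and that $z$ lies in the range of $P$, the task is to
\begin{equation}
\label{e:primal}
\text{find}\;\;\overline x\in\HH\;\;\text{such that}\;\;
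z\in P\overline x,
\end{equation}
and to find $\overline v_1\in\GG_1,\ldots,\overline v_r\in\GG_r$ such
that, for every $k$,
\begin{equation}
\label{e:dual}
0\in-L_k(A+C)^{-1}\Big(z-\sum_{l=1}^rL_l^*\overline v_l\Big)
+B_k^{-1}\overline v_k
+L_k(M_k^*\circ D_k\circ M_k)^{-1}(L_k^*\overline v_k).
\end{equation}
\end{problem}

The algorithm of \cite{Beck14}, recalled in \eqref{e:algo}, produces
primal iterates $x_n$ and dual iterates $v_{k,n}$. Under \eqref{e:sum},
\cite[Theorem~3.2]{Beck14} states that they converge weakly to solutions
$\overline x$ and $(\overline v_k)_k$. It also states that
$x_n\to\overline x$ if $A$ or $C$ is uniformly monotone at $\overline x$,
and that $v_{k,n}\to\overline v_k$ if $B_k^{-1}$ is uniformly monotone at
$\overline v_k$.

For the weak convergence claim, \eqref{e:sum} cannot be relaxed
(Remark~\ref{r:1}). For the other two claims the right condition is not
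obvious. Uniform monotonicity acts on one block of variables only. The
remaining blocks accumulate nonsummable errors, may become unbounded, and
feed these errors back at later iterations. We show that both claims
nonetheless hold under a condition strictly weaker than \eqref{e:sum}.
If $A+C$ is strongly monotone and the step sizes converge, for instance
if they are constant, we prove that
\begin{equation}
\label{e:crit}
\sum_{i=0}^{n-1}\frac{\varepsilon_i}{(n-i)^{1/4}}\to0
\end{equation}
is necessary and sufficient for $x_n\to\overline x$ to hold for all such
problems and all errors within the tolerances. The algorithm is not
modified, and it uses neither the tolerances nor the modulus of strong
monotonicity.

Nonsummable errors have been approached in several ways. Relative error
criteria \cite{Solo99} tie the error to the current residual. Bounded
errors lead to approximate solutions in \cite{Zasl11} and, by way of
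Tikhonov regularization, in the recent analysis \cite{LeMo26} of the
proximal point and Tseng algorithms. For convex-concave problems, Rasch
and Chambolle \cite{Rasc20} allow slowly decaying errors in ergodic
estimates, and in accelerated schemes tuned to a modulus of strong
convexity.

Two results are closer to ours. Davis and Yin \cite{Davi17} obtain a
last-iterate rate of order $n^{-1/4}$ for error-free relaxed
Peaceman--Rachford splitting under strong convexity. Bravo, Cominetti,
and Pavez-Sign\'e \cite{Brav19} bound the residual of inexact
Krasnosel'ski\u\i--Mann iterations by means of a convolution of the
errors with the kernel $n^{-1/2}$. When $C$ is affine and the step size
is constant, the sufficiency of $\varepsilon_n=o(n^{-3/4})$ can be
deduced from their bound and the Cauchy--Schwarz inequality. That
argument yields neither \eqref{e:crit} nor its necessity. It also
requires a nonexpansive iteration, whereas the algorithm of \cite{Beck14}
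is an instance of Tseng's method \cite{Tsen00}, whose residual need not
decrease \cite{Upad25}.

Section~\ref{sec:2} develops perturbation estimates for Tseng's method.
The main theorem is the subject of Section~\ref{sec:3}, and
Section~\ref{sec:4} specializes it to minimization problems. The example
which shows that \eqref{e:crit} is necessary is analyzed in
Section~\ref{sec:5}.

\section{Notation and preliminary results}
\label{sec:2}

\subsection{Notation and definitions}

Let $T$ be a monotone operator on a real Hilbert space $\XX$. Its graph
is $\gra T$ and its resolvent is $J_T=(\Id+T)^{-1}$. We call $T$
\emph{uniformly monotone at} $q$ if
$\scal{q'-q}{s'-s}\geq\phi(\|q'-q\|)$ for all $s\in Tq$ and
$(q',s')\in\gra T$, where $\phi\geq0$ is nondecreasing and vanishes only
at $0$. Given a bounded linear operator $\Pi$ on $\XX$, we call $T$
\emph{$\Pi$-strongly monotone} if, for some $\alpha>0$,
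\begin{equation}
\label{e:strong}
\big(\forall(q,s),(q',s')\in\gra T\big)\quad
\scal{q-q'}{s-s'}\geq\alpha\|\Pi(q-q')\|^2.
\end{equation}
Thus $\Pi=\Id$ gives strong monotonicity and $\Pi=0$ gives monotonicity.

We use the following standard facts \cite{Livre1}. The sum of a maximally
monotone operator and an everywhere defined monotone Lipschitzian
operator is maximally monotone. A maximally monotone operator has a
weak-strong sequentially closed graph, and it is surjective if it is
strongly monotone.

The letter $c$ denotes a strictly positive constant which may change from
line to line. It may depend on the operators and on the step sizes, but
never on the initial point, the errors, or the iteration indices.

\subsection{Perturbed forward-backward-forward iterations}

In the rest of Section~\ref{sec:2}, $U$ is maximally monotone on $\XX$,
$Q\colon\XX\to\XX$ is monotone and $\beta$-Lipschitzian, and
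$\overline u$ is a zero of $T=U+Q$. The step sizes satisfy
\begin{equation}
\label{e:steps}
0<\gamma_-\leq\gamma_n\leq\gamma_+\quad\text{and}\quad
\sigma=\beta\gamma_+<1.
\end{equation}
Given $u_0\in\XX$ and an arbitrary sequence $(b_n)_{n\in\NN}$ in $\XX$,
we set
\begin{equation}
\label{e:fbf}
\begin{gathered}
p_n=J_{\gamma_nU}(u_n-\gamma_nQu_n),\quad d_n=u_n-p_n,\quad
e_n=\gamma_n(Qu_n-Qp_n),\\
u_{n+1}=p_n+e_n+b_n.
\end{gathered}
\end{equation}
Then $\|e_n\|\leq\sigma\|d_n\|$ and $d_n-e_n\in\gamma_nTp_n$. We treat
the initial distance as one more error and write
\begin{equation}
\delta_0=\|u_0-\overline u\|\quad\text{and}\quad\delta_{n+1}=\|b_n\|.
\end{equation}

\begin{lemma}
\label{l:1}
Let $(q,s)\in\gra T$ and $h\in\XX$. Then
\begin{multline}
\label{e:two}
\|p_n+e_n-q-h\|^2=\|u_n-q-h-\gamma_ns\|^2
+\|e_n-h\|^2-\|d_n-h-\gamma_ns\|^2\\
-2\scal{p_n-q}{d_n-e_n-\gamma_ns},
\end{multline}
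and the last scalar product is nonnegative. Moreover,
$\|u_n-\overline u\|\leq\sum_{i=0}^n\delta_i$.
\end{lemma}
\begin{proof}
Write $p_n+e_n-q-h=(p_n-q)+(e_n-h)$ and
$u_n-q-h-\gamma_ns=(p_n-q)+(d_n-h-\gamma_ns)$, and expand the squares.
The sign of the scalar product comes from the monotonicity of $T$.
Taking $(q,s,h)=(\overline u,0,0)$ yields
$\|u_{n+1}-b_n-\overline u\|\leq\|u_n-\overline u\|$, whence the last
claim.
\end{proof}

We shall approximate $u_N$ by points of $\gra T$ at every scale
$\lambda\geq1$. The quantity used for this purpose is a nonlinear
$K$-functional of the kind that appears in the interpolation classes of
D.~Br\'ezis \cite{Brez73}.

\begin{definition}
\label{d:1}
A number $a\in\left]0,1\right]$ is a \emph{damping exponent} if there is
a constant $c$ such that, for every $N\in\NN$ and $\lambda\geq1$, some
$(q,s)\in\gra T$ satisfies
\begin{equation}
\label{e:damp}
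\|u_N-q\|+\lambda\|s\|\leq c\sum_{i=0}^N\delta_i
\min\bigg\{1,\Big(\frac{\lambda^2}{N-i+1}\Big)^{a/2}\bigg\}.
\end{equation}
\end{definition}

The next lemma constructs $(q,s)$ by an auxiliary proximal iteration,
which is pulled toward $u_n$ at each step. The construction resembles
Halpern's anchoring \cite{Halp67}, with a moving anchor. Inequality
\eqref{e:res} below is a variant of a known estimate for inexact proximal
steps; see \cite[proof of Lemma~2.1]{Andr25}.

\begin{lemma}
\label{l:2}
Suppose that $T$ is $\Pi$-strongly monotone, possibly with $\Pi=0$.
Suppose that there exist a bounded linear operator $K$ on $\XX$ and
numbers $\nu>0$, $\kappa\geq0$, $\chi\geq0$, and $n_0\in\NN$ such that,
for every $n\geq n_0$, every value of $u_n$, and every $t\in\XX$,
\begin{gather}
\label{e:H1}
2\scal{Kt}{t}\geq(\nu-\gamma_n)\|t\|^2,\\
\label{e:H2}
\|e_n-Kt\|^2-\|d_n-Kt-\gamma_nt\|^2
\leq\kappa\nu\gamma_n\|t\|^2+\chi\|\Pi t\|^2.
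\end{gather}
Then $a=1/(1+\kappa)$ is a damping exponent.
\end{lemma}
\begin{proof}
It is enough to treat $\lambda\geq\lambda_0$, where the constant
$\lambda_0\geq1$ is chosen below, since the pair obtained for $\lambda_0$
also serves for $1\leq\lambda\leq\lambda_0$. Fix $N$ and $\lambda$, let
$m=\min\{n_0,N\}$, and set
\begin{equation}
\Lambda_n=\lambda^2+(1+\kappa)\nu\sum_{i=n}^{N-1}\gamma_i
\quad(m\leq n\leq N),\qquad
\theta_n=1-\frac{\nu\gamma_n}{\Lambda_n}\quad(m\leq n<N).
\end{equation}
Then
\begin{equation}
\label{e:Lam}
\theta_n\Lambda_n=\Lambda_{n+1}+\kappa\nu\gamma_n\geq\lambda_0^2.
\end{equation}
Start from $(q_m,s_m)=(\overline u,0)$. Given $(q_n,s_n)\in\gra T$, set
$\eta_n=u_n-q_n-Ks_n$. If $n<N$, set $f_n=(1-\theta_n)\eta_n$ and choose
$(q_{n+1},s_{n+1})\in\gra T$ such that
\begin{equation}
\label{e:obs}
q_{n+1}+Ks_{n+1}+\gamma_ns_{n+1}=q_n+Ks_n+f_n.
\end{equation}
This is possible because $K+\gamma_n\Id$ is strongly monotone by
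\eqref{e:H1}, so that $T^{-1}+K+\gamma_n\Id$ is surjective.

Write $\Delta q=q_{n+1}-q_n$ and $\Delta s=s_{n+1}-s_n$. Then
$\Delta q=f_n-\gamma_ns_{n+1}-K\Delta s$. Using \eqref{e:strong},
\eqref{e:H1}, and the identity
$2\scal{s_{n+1}}{\Delta s}=\|s_{n+1}\|^2-\|s_n\|^2+\|\Delta s\|^2$, we get
\[
2\alpha\|\Pi\Delta q\|^2\leq2\scal{\Delta q}{\Delta s}
\leq2\scal{f_n}{\Delta s}-\nu\|\Delta s\|^2
-\gamma_n\big(\|s_{n+1}\|^2-\|s_n\|^2\big).
\]
With $Z_n=2\alpha\|\Pi\Delta q\|^2+\|f_n-\nu\Delta s\|^2/\nu$, this reads
\begin{equation}
\label{e:res}
\|s_{n+1}\|^2\leq\|s_n\|^2+\frac{\|f_n\|^2}{\nu\gamma_n}
-\frac{Z_n}{\gamma_n}.
\end{equation}
Furthermore, $\gamma_n\Pi s_{n+1}=\Pi f_n-\Pi K\Delta s-\Pi\Delta q$ and
$\nu\|\Delta s\|\leq\|f_n\|+\sqrt{\nu Z_n}$. Hence
\begin{equation}
\label{e:Pis}
\chi\|\Pi s_{n+1}\|^2\leq c_1\big(\|f_n\|^2+Z_n\big)
\end{equation}
for a constant $c_1$ that does not depend on $N$ or $\lambda$. We fix
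$\lambda_0\geq1$ such that $\lambda_0^2\geq c_1\gamma_+$.

Now apply Lemma~\ref{l:1} to $(q_{n+1},s_{n+1})$ and $h=Ks_{n+1}$. By
\eqref{e:obs}, the first vector on the right-hand side of \eqref{e:two}
is $\theta_n\eta_n$. Thus \eqref{e:H2} and \eqref{e:Pis} yield
\[
\|\eta_{n+1}-b_n\|^2\leq\theta_n^2\|\eta_n\|^2
+\kappa\nu\gamma_n\|s_{n+1}\|^2+c_1\big(\|f_n\|^2+Z_n\big).
\]
We add $\Lambda_{n+1}\|s_{n+1}\|^2$ to both sides and use \eqref{e:Lam}
and \eqref{e:res}. The resulting coefficient of $Z_n$ is
$c_1-\theta_n\Lambda_n/\gamma_n\leq0$, and
$\theta_n\Lambda_n\|f_n\|^2/(\nu\gamma_n)
=\theta_n(1-\theta_n)\|\eta_n\|^2$. Therefore
\[
\|\eta_{n+1}-b_n\|^2+\Lambda_{n+1}\|s_{n+1}\|^2
\leq\theta_n\big(\|\eta_n\|^2+\Lambda_n\|s_n\|^2\big)
+c_1(1-\theta_n)^2\|\eta_n\|^2.
\]
Set $\Phi_n=(\|\eta_n\|^2+\Lambda_n\|s_n\|^2)^{1/2}$. The triangle
inequality in $\XX\oplus\XX$ gives
\begin{equation}
\label{e:rec}
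\Phi_{n+1}\leq\big(\theta_n+c_1(1-\theta_n)^2\big)^{1/2}\Phi_n
+\delta_{n+1}.
\end{equation}

It remains to estimate the products of these factors. Since
$\Lambda_n\geq\nu\gamma_-(N-n)$, we have $\sum_n(1-\theta_n)^2\leq c$.
With $c_2=(1+\kappa)\nu\gamma_+$ and $m\leq i\leq N$, we also have
\[
\sum_{n=i}^{N-1}(1-\theta_n)
=a\sum_{n=i}^{N-1}\frac{\Lambda_n-\Lambda_{n+1}}{\Lambda_n}
\geq a\int_{\lambda^2}^{\Lambda_i}\frac{d\xi}{\xi+c_2}
=a\ln\frac{\Lambda_i+c_2}{\lambda^2+c_2}.
\]
The inequality $1+\xi\leq\exp\xi$ then shows that
\[
\prod_{n=i}^{N-1}\big(\theta_n+c_1(1-\theta_n)^2\big)
\leq c\Big(\frac{\lambda^2+c_2}{\Lambda_i+c_2}\Big)^a
\leq c\min\bigg\{1,\Big(\frac{\lambda^2}{N-i+1}\Big)^a\bigg\}.
\]
By Lemma~\ref{l:1}, $\Phi_m\leq\sum_{i\leq m}\delta_i$, and
$N-i+1\leq(n_0+1)(N-m+1)$ for $i\leq m$. Iterating \eqref{e:rec}, we
conclude that $\Phi_N$ is at most the right-hand side of \eqref{e:damp}.
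Finally, $\|u_N-q_N\|+\lambda\|s_N\|\leq(2+\|K\|)\Phi_N$.
\end{proof}

\begin{lemma}
\label{l:3}
The following are damping exponents.
\begin{enumerate}
\item
In all cases,
\begin{equation}
\label{e:a0}
a_0=\bigg(1+\frac{\gamma_+}{\gamma_-}\,
\frac{\sigma^2}{1-\sigma^2}\bigg)^{-1}.
\end{equation}
\item
The number $1$, if $Q$ is affine and $\gamma_n\equiv\gamma$.
\item
The number $3/5$, if $\gamma_n\to\gamma$ and there is an orthogonal
projector $\Pi$ such that $T$ is $\Pi$-strongly monotone and $Q=S+R$,
where $S$ is linear, $S^*=-S$, $\Pi S\Pi=0$, $R=\Pi\circ R\circ\Pi$ is
$\mu$-Lipschitzian, and $\|S\|+\mu\leq\beta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Maximizing over $\xi$ shows that, for real $\xi$ and $\tau$ and for
$0\leq\omega<1$,
\begin{equation}
\label{e:elem}
\omega^2(\xi+\tau)^2-\xi^2\leq\frac{\omega^2}{1-\omega^2}\,\tau^2.
\end{equation}

(i): Take $K=\Pi=0$, $\chi=0$, and $\nu=\gamma_-$. Then \eqref{e:H1}
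holds. Since $\|e_n\|\leq\sigma(\|d_n-\gamma_nt\|+\gamma_n\|t\|)$,
\eqref{e:elem} bounds the left-hand side of \eqref{e:H2} by
$\sigma^2\gamma_n^2\|t\|^2/(1-\sigma^2)$. Hence Lemma~\ref{l:2} applies
with $\kappa=1/a_0-1$.

In case (ii), let $S$ be the linear part of $Q$. In both (ii) and (iii)
we then have $\gamma\|S\|\leq\sigma$, and we take
$K=\gamma(\Id-\gamma S)^{-1}-\gamma\Id$. Given $t\in\XX$, set
$\widetilde d=\gamma(\Id-\gamma S)^{-1}t$. Then
\begin{equation}
\label{e:K}
Kt=\gamma S\widetilde d,\quad Kt+\gamma t=\widetilde d,\quad
\text{and}\quad
2\gamma\scal{Kt}{t}+\gamma^2\|t\|^2
=\|\widetilde d\|^2-\|\gamma S\widetilde d\|^2.
\end{equation}

(ii): Since $\gamma\|t\|\leq(1+\sigma)\|\widetilde d\|$, \eqref{e:K}
gives \eqref{e:H1} with $\nu=\gamma(1-\sigma)/(1+\sigma)$. The left-hand
side of \eqref{e:H2} equals
$\|\gamma S(d_n-\widetilde d)\|^2-\|d_n-\widetilde d\|^2\leq0$. We can
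thus take $\Pi=0$ and $\kappa=\chi=0$.

(iii): Choose $\rho$ such that $\gamma\|S\|<\rho<1-\gamma\mu$, and set
$\nu_0=\gamma(1-\rho^2)/(1+\rho^2)$. Since $S$ is skew,
$\gamma^2\|t\|^2=\|\widetilde d\|^2+\|\gamma S\widetilde d\|^2$.
Together with \eqref{e:K}, this gives
\begin{equation}
\label{e:skew}
\|\gamma S\widetilde d\|^2\leq\frac{\rho^2\gamma^2}{1+\rho^2}\|t\|^2
\quad\text{and}\quad
2\scal{Kt}{t}\geq(\nu_0-\gamma)\|t\|^2.
\end{equation}
We first estimate the left-hand side of \eqref{e:H2} with the limiting
step size, namely
\[
G=\|(\gamma/\gamma_n)e_n-Kt\|^2-\|d_n-Kt-\gamma t\|^2.
\]
Set $h=d_n-\widetilde d$ and $g=\gamma(Ru_n-Rp_n)$, so that
$G=\|\gamma Sh+g\|^2-\|h\|^2$. Set also $\xi=\|\Pi h\|$,
$\xi'=\|h-\Pi h\|$, and $\tau=\|\Pi\widetilde d\|$. Then $g=\Pi g$ and
$\|g\|\leq\gamma\mu\|\Pi d_n\|\leq(1-\rho)(\xi+\tau)$. Because
$\Pi S\Pi=0$, we have $\scal{\gamma Sh}{g}\leq\rho\xi'\|g\|$.
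Maximizing over $\xi'$, and then using \eqref{e:elem} with
$\omega=1/(1+\rho)$, we obtain
\begin{align*}
G&\leq-(1-\rho^2)(\xi^2+\xi'^2)+2\rho\xi'\|g\|+\|g\|^2
\leq-(1-\rho^2)\xi^2+\frac{\|g\|^2}{1-\rho^2}\\
&\leq(1-\rho^2)\bigg(\frac{(\xi+\tau)^2}{(1+\rho)^2}-\xi^2\bigg)
\leq\frac{1-\rho^2}{\rho(2+\rho)}\,\tau^2.
\end{align*}
Since $\widetilde d=\gamma S\widetilde d+\gamma t$, we have
$\tau^2\leq\frac32\|\gamma S\widetilde d\|^2+3\gamma^2\|\Pi t\|^2$.
Hence, by \eqref{e:skew}, there is a constant $\chi$ such that
\begin{equation}
\label{e:G1}
G\leq\frac{3\rho}{4+2\rho}\,\gamma\nu_0\|t\|^2+\chi\|\Pi t\|^2
\leq\tfrac12\gamma\nu_0\|t\|^2+\chi\|\Pi t\|^2.
\end{equation}
On the other hand, expanding $G$ and using Young's inequality gives
$G\leq-\frac12(1-\sigma^2)\|d_n\|^2+c\|t\|^2$. A convex combination of
this bound, with a small weight, and of \eqref{e:G1} produces a constant
$c_3>0$ such that
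\[
G\leq\tfrac{11}{20}\gamma\nu_0\|t\|^2+\chi\|\Pi t\|^2-c_3\|d_n\|^2.
\]
The left-hand side of \eqref{e:H2} differs from $G$ by at most
$c|\gamma_n-\gamma|(\|d_n\|^2+\|t\|^2)$. Take $\nu=9\nu_0/10$ and
$\kappa=2/3$, so that $\kappa\nu\gamma_n\to\frac{12}{20}\gamma\nu_0$.
Then \eqref{e:H2} holds for all large $n$, and so does \eqref{e:H1} by
\eqref{e:skew}. Lemma~\ref{l:2} gives the exponent $3/5$.
\end{proof}

\subsection{An estimate for the strongly monotone component}

Every damping exponent above $1/2$ leads to the same estimate. The proof
telescopes over dyadic scales, as in Campanato's characterization of
H\"older continuity.

\begin{proposition}
\label{p:1}
Suppose that $T$ is $\Pi$-strongly monotone and that some $a>1/2$ is a
damping exponent. Then
\begin{equation}
(\forall N\in\NN)\quad
\|\Pi(u_N-\overline u)\|\leq c\sum_{i=0}^N\frac{\delta_i}{(N-i+1)^{1/4}}.
\end{equation}
\end{proposition}
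\begin{proof}
Fix $N$. For $j\in\NN$, let $h_j$ be the right-hand side of
\eqref{e:damp} for $\lambda=2^j$, and let $(q_j,s_j)$ be a corresponding
point of $\gra T$. The sequence $(h_j)_{j\in\NN}$ is bounded and
$h_{j+1}\leq2h_j$. Hence $\|q_j-q_{j+1}\|\leq3h_j$ and
$\|s_j-s_{j+1}\|\leq2^{1-j}h_j$, and \eqref{e:strong} yields
\[
\alpha\|\Pi(q_j-q_{j+1})\|^2\leq6\cdot2^{-j}h_j^2.
\]
In addition, $(q_j)_{j\in\NN}$ is bounded and $s_j\to0$, so that
$\alpha\|\Pi(q_j-\overline u)\|^2\leq\scal{q_j-\overline u}{s_j}\to0$.
Consequently,
\[
\|\Pi(u_N-\overline u)\|
\leq\|\Pi(u_N-q_0)\|+\sum_{j\in\NN}\|\Pi(q_j-q_{j+1})\|
\leq c\sum_{j\in\NN}2^{-j/2}h_j.
\]
We insert the definition of $h_j$ and exchange the sums. With
$\tau=N-i+1$, the coefficient of $\delta_i$ is at most a constant times
\[
\tau^{-a/2}\sum_{2^j\leq\sqrt\tau}2^{j(a-1/2)}
+\sum_{2^j>\sqrt\tau}2^{-j/2}\leq c\tau^{-1/4},
\]
where we have used $a>1/2$.
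\end{proof}

\section{Main result}
\label{sec:3}

In the setting of Problem~\ref{prob:1}, let
\begin{equation}
\XX=\HH\oplus\HH^r\oplus\bigoplus_{k=1}^r\GG_k\oplus
\bigoplus_{k=1}^r\KK_k,
\end{equation}
with generic element $u=(x,(y_k)_k,(v_k)_k,(w_k)_k)$. Define
\begin{equation}
\label{e:ops}
\begin{cases}
Uu=(Ax-z)\times\{0\}\times\prod_kB_k^{-1}v_k\times\prod_kD_k^{-1}w_k\\[1mm]
Su=\big(\sum_kL_k^*v_k,\,(M_k^*w_k-L_k^*v_k)_k,\,
(L_k(y_k-x))_k,\,(-M_ky_k)_k\big)\\[1mm]
Ru=(Cx,0,0,0)\\[1mm]
Q=S+R\quad\text{and}\quad T=U+Q.
\end{cases}
\end{equation}
This is the product space formulation underlying \cite{Beck14}. The
following properties are essentially established there.

\begin{proposition}
\label{p:2}
With the notation \eqref{e:ops}, the following hold.
\begin{enumerate}
\item
$U$ is maximally monotone, $S^*=-S$, and $\|S\|+\mu\leq\beta$. In
particular, $Q$ is monotone and $\beta$-Lipschitzian.
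\item
$x^*\in Px$ if and only if $(x^*-z,0,0,0)\in Tu$ for some $u\in\XX$ with
first component $x$.
\item
$T$ has a zero. For every zero
$(\overline x,(\overline y_k)_k,(\overline v_k)_k,(\overline w_k)_k)$ of
$T$, $\overline x$ solves \eqref{e:primal} and $(\overline v_k)_k$ solves
\eqref{e:dual}.
\end{enumerate}
\end{proposition}
\begin{proof}
(i): The operator $U$ is a product of maximally monotone operators. Set
\begin{equation}
\label{e:L}
\boldsymbol L\colon(x,(y_k)_k)\mapsto
\big((L_k(x-y_k))_k,(M_ky_k)_k\big).
\end{equation}
Then $S(\boldsymbol x,\boldsymbol v)=
(\boldsymbol L^*\boldsymbol v,-\boldsymbol L\boldsymbol x)$, so $S$ is
skew and $\|S\|=\|\boldsymbol L\|$. Moreover,
\[
\|\boldsymbol L(x,y)\|\leq\Big(\sum_k\|L_k\|^2\Big)^{1/2}\|x\|
+\max_k\big(\|L_k\|^2+\|M_k\|^2\big)^{1/2}\|y\|
\leq(\beta-\mu)\|(x,y)\|.
\]

(ii): A vector $t$ belongs to the $k$th parallel sum at $x$ if and only
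if $t\in(L_k^*\circ B_k\circ L_k)(x-y_k)\cap
(M_k^*\circ D_k\circ M_k)y_k$ for some $y_k$. Hence $x^*\in Px$ if and
only if there exist $(y_k,v_k,w_k)_k$ such that
$x^*\in Ax+Cx+\sum_kL_k^*v_k$ and, for every $k$,
\[
L_k^*v_k=M_k^*w_k,\quad L_k(x-y_k)\in B_k^{-1}v_k,\quad\text{and}\quad
M_ky_k\in D_k^{-1}w_k.
\]
These relations say exactly that $(x^*-z,0,0,0)\in Tu$.

(iii): Existence and the primal claim follow from (ii) with $x^*=z$.
The relations above also give
$\overline x\in(A+C)^{-1}(z-\sum_lL_l^*\overline v_l)$ and
$\overline y_k\in(M_k^*\circ D_k\circ M_k)^{-1}(L_k^*\overline v_k)$.
Thus \eqref{e:dual} follows from
$0=-L_k\overline x+L_k(\overline x-\overline y_k)+L_k\overline y_k$.
\end{proof}

The resolvent of $U$ acts componentwise:
\[
J_{\gamma U}u=\big(J_{\gamma A}(x+\gamma z),(y_k)_k,
(J_{\gamma B_k^{-1}}v_k)_k,(J_{\gamma D_k^{-1}}w_k)_k\big).
\]
Written in components, iteration \eqref{e:algo} below is therefore the
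algorithm of \cite[Theorem~3.2]{Beck14}, and \eqref{e:steps} describes
the step sizes allowed there.

\begin{theorem}
\label{t:1}
In Problem~\ref{prob:1}, let
$\overline u=(\overline x,(\overline y_k)_k,(\overline v_k)_k,
(\overline w_k)_k)$ be a zero of $T$. Let $(\gamma_n)_{n\in\NN}$ satisfy
\eqref{e:steps}, let $(\varepsilon_n)_{n\in\NN}$ be nonnegative numbers,
let $u_0\in\XX$, and generate
$u_n=(x_n,(y_{k,n})_k,(v_{k,n})_k,(w_{k,n})_k)$ by
\begin{equation}
\label{e:algo}
\begin{array}{l}
\text{For}\;n=0,1,\ldots\\
\left\lfloor
\begin{array}{l}
\widehat s_n\approx u_n-\gamma_nQu_n\\
\widehat p_n\approx J_{\gamma_nU}\widehat s_n\\
\widehat q_n\approx\widehat p_n-\gamma_nQ\widehat p_n\\
u_{n+1}=u_n-\widehat s_n+\widehat q_n,
\end{array}
\right.
\end{array}
\end{equation}
where $\approx$ denotes equality up to an error of norm at most
$\varepsilon_n$. Choose $a$ in any one of the following ways:
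\begin{itemize}
\item[\rm{[a]}] $a=a_0$, as defined in \eqref{e:a0};
\item[\rm{[b]}] $a=1$, if $C$ is affine and $(\gamma_n)_{n\in\NN}$ is
constant;
\item[\rm{[c]}] $a=3/5$, if $A+C$ is strongly monotone and
$(\gamma_n)_{n\in\NN}$ converges.
\end{itemize}
Then the following hold.
\begin{enumerate}
\item
Set $E_n=1+\sum_{i<n}\varepsilon_i$ and suppose that
\begin{equation}
\label{e:gen}
\sum_{i=0}^{n-1}\varepsilon_i
\min\bigg\{1,\Big(\frac{E_n^2}{n-i}\Big)^{a/2}\bigg\}\to0.
\end{equation}
This is true under \eqref{e:sum}, and also if
$\varepsilon_n=o(n^{-(2+a)/(2+2a)})$. Then:
\begin{enumerate}
\item
If $A$ or $C$ is uniformly monotone at $\overline x$, then
$x_n\to\overline x$.
\item
If $B_k^{-1}$ is uniformly monotone at $\overline v_k$, then
$v_{k,n}\to\overline v_k$.
\item
Every weak sequential cluster point of $(u_n)_{n\in\NN}$ is a zero of
$T$. If $P$ is maximally monotone, every weak sequential cluster point of
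$(x_n)_{n\in\NN}$ solves \eqref{e:primal}.
\end{enumerate}
\item
Suppose that $A+C$ is strongly monotone, and that $(\gamma_n)_{n\in\NN}$
converges or $a_0>1/2$. Then
\begin{equation}
\label{e:main}
(\forall n\in\NN)\quad\|x_n-\overline x\|\leq
c\bigg(\frac{\|u_0-\overline u\|}{(n+1)^{1/4}}
+\sum_{i=0}^{n-1}\frac{\varepsilon_i}{(n-i)^{1/4}}\bigg).
\end{equation}
In particular, \eqref{e:crit} implies that $x_n\to\overline x$.
\item
Suppose that $B_k^{-1}$ is strongly monotone and that $a>1/2$. Then
$\|v_{k,n}-\overline v_k\|$ obeys the bound in \eqref{e:main}.
\item
For every $\beta>0$, there is an instance of Problem~\ref{prob:1}, with
$A$ strongly monotone and $C=0$, which has the following property.
Whenever $(\gamma_n)_{n\in\NN}$ satisfies \eqref{e:steps} and
$(\varepsilon_n)_{n\in\NN}$ violates \eqref{e:crit}, the errors in
\eqref{e:algo} can be chosen so that $(x_n)_{n\in\NN}$ does not converge
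weakly to $\overline x$, even though $u_0=\overline u$.
\end{enumerate}
\end{theorem}
\begin{proof}
Resolvents are nonexpansive and $\Id-\gamma_nQ$ is $2$-Lipschitzian.
Hence $\widehat s_n$, $\widehat p_n$, and $\widehat q_n$ differ from the
values computed exactly from $u_n$ by at most $\varepsilon_n$,
$2\varepsilon_n$, and $5\varepsilon_n$, respectively. Thus \eqref{e:algo}
has the form \eqref{e:fbf} with $\|b_n\|\leq6\varepsilon_n$.

Let $\Pi_0$ and $\Pi_k$ be the orthogonal projectors of $\XX$ onto the
$x$-block and the $v_k$-block. For two points $(q,s)$ and $(q',s')$ of
$\gra T$, the skew operator $S$ contributes nothing to
$\scal{q-q'}{s-s'}$. This scalar product is therefore a sum of
nonnegative terms, one for each of $A$, $C$, $B_k^{-1}$, and $D_k^{-1}$.
It follows that $T$ is $\Pi_0$-strongly monotone if $A+C$ is strongly
monotone, and $\Pi_k$-strongly monotone if $B_k^{-1}$ is. Since
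$\Pi_0S\Pi_0=0$ and $R=\Pi_0\circ R\circ\Pi_0$, Proposition~\ref{p:2}(i)
and Lemma~\ref{l:3} show that $a$ is a damping exponent in each of the
cases [a], [b], and [c].

(i): Under \eqref{e:sum}, $(E_n)_{n\in\NN}$ is bounded and \eqref{e:gen}
follows by dominated convergence. Next, set $\vartheta=a/(2+2a)$ and
suppose that $\varepsilon_n=o(n^{\vartheta-1})$. Then
$E_n=o(n^\vartheta)$ and, splitting the sum at $n/2$, we get
$\sum_{i<n}\varepsilon_i(n-i)^{-a/2}=o(n^{\vartheta-a/2})$. Since
$a\vartheta+\vartheta-a/2=0$, \eqref{e:gen} holds again.

Now assume \eqref{e:gen}. Its left-hand side is at least
$(E_n-1)\min\{1,(E_n^2/n)^{a/2}\}$, which forces $E_n^2/n\to0$. We apply
\eqref{e:damp} with $N=n$ and $\lambda=E_n$ and obtain points
$(q_n,s_n)\in\gra T$ such that $\|u_n-q_n\|+E_n\|s_n\|\to0$. By
Lemma~\ref{l:1}, $\|u_n\|=O(E_n)$. Therefore
\begin{equation}
\label{e:shadow}
u_n-q_n\to0\quad\text{and}\quad(1+\|q_n\|)\|s_n\|\to0.
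\end{equation}
Under the hypothesis of (a), with modulus $\phi$, we deduce that
\[
\phi\big(\|\Pi_0(q_n-\overline u)\|\big)
\leq\scal{q_n-\overline u}{s_n}\to0.
\]
Hence $\Pi_0(q_n-\overline u)\to0$ and $x_n\to\overline x$. The same
argument with $\Pi_k$ proves (b).

The first claim of (c) follows from \eqref{e:shadow} and the weak-strong
sequential closedness of $\gra T$. For the second, let $x'$ be a weak
sequential cluster point of $(x_n)_{n\in\NN}$, let $(x,x^*)\in\gra P$,
and take $u$ as in Proposition~\ref{p:2}(ii). By monotonicity and
\eqref{e:shadow},
\[
\scal{q_n-u}{(x^*-z,0,0,0)}\leq\scal{q_n-u}{s_n}\to0.
\]
Passing to the limit along a subsequence gives
$\scal{x'-x}{z-x^*}\geq0$. By maximality, $z\in Px'$.

(ii) and (iii): In both cases some $a>1/2$ is a damping exponent. Apply
Proposition~\ref{p:1} with $\Pi_0$ and $\Pi_k$, respectively.

(iv): This is Proposition~\ref{p:3}(ii) below.
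\end{proof}

\begin{remark}
\label{r:1}
The following comments concern the scope of Theorem~\ref{t:1}.
\begin{enumerate}
\item
Item (i) contains both strong convergence statements of
\cite[Theorem~3.2]{Beck14}. Since $(2+a)/(2+2a)<1$, it allows nonsummable
errors for every admissible sequence of step sizes.
\item
Splitting the sum at $n/2$ shows that $\varepsilon_n=o(n^{-3/4})$ implies
\eqref{e:crit}. For nonincreasing tolerances the converse holds, because
the sum in \eqref{e:crit} is then at least $n^{3/4}\varepsilon_n$. In
case [b], the condition $\varepsilon_n=o(n^{-3/4})$ in item (i)(a) is
therefore optimal among nonincreasing tolerances.
\item
For weak convergence without further hypotheses, \eqref{e:sum} is
necessary. Take $r=1$, all spaces equal to $\RR$, $z=0$,
$A=C=B_1=D_1=L_1=0$, and $M_1=\Id$. Then the errors can be chosen so that
$x_{n+1}=x_n+\varepsilon_n$.
\item
We do not know whether \eqref{e:main} holds for nonconvergent step sizes
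when $a_0\leq1/2$, nor whether the exponent in item (i) is optimal
outside case [b].
\end{enumerate}
\end{remark}

\section{Application to convex minimization}
\label{sec:4}

For functions, $\infconv$ denotes infimal convolution.

\begin{problem}
\label{prob:2}
Let $f$, $g_k$, and $h_k$ be proper lower semicontinuous convex functions
on $\HH$, $\GG_k$, and $\KK_k$, respectively, and let
$\ell\colon\HH\to\RR$ be convex with a $\mu$-Lipschitzian gradient.
Suppose that the hypotheses of Problem~\ref{prob:1} hold with
\begin{equation}
\label{e:sub}
A=\partial f,\quad C=\nabla\ell,\quad B_k=\partial g_k,\quad
\text{and}\quad D_k=\partial h_k.
\end{equation}
The task is to
\begin{equation}
\label{e:min}
\underset{x\in\HH}{\text{minimize}}\;\;f(x)+\sum_{k=1}^r
\big((g_k\circ L_k)\infconv(h_k\circ M_k)\big)(x)+\ell(x)-\scal{x}{z}.
\end{equation}
\end{problem}

Under \eqref{e:sub}, iteration \eqref{e:algo} becomes the proximal
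algorithm of \cite[Theorem~4.3]{Beck14}.

\begin{theorem}
\label{t:2}
In Problem~\ref{prob:2}, use the notation of Theorem~\ref{t:1}. Then
$\overline x$ solves \eqref{e:min}, and the following hold.
\begin{enumerate}
\item
Assume \eqref{e:gen}. Then there exist $x'_n\in\HH$, $t_{k,n}\in\GG_k$,
and $t'_{k,n}\in\KK_k$ such that
\[
x'_n-x_n\to0,\quad t_{k,n}-L_k(x_n-y_{k,n})\to0,\quad
t'_{k,n}-M_ky_{k,n}\to0,
\]
and such that
$f(x'_n)+\sum_k\big(g_k(t_{k,n})+h_k(t'_{k,n})\big)
+\ell(x'_n)-\scal{x'_n}{z}$ tends to the optimal value of \eqref{e:min}.
If, in addition, $f$ or $\ell$ is uniformly convex at $\overline x$, then
$x_n\to\overline x$.
\item
If $f+\ell$ is strongly convex and $(\gamma_n)_{n\in\NN}$ converges, then
\eqref{e:main} holds.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\boldsymbol L$ be as in \eqref{e:L}, and set
\[
\boldsymbol f(x,y)=f(x)+\ell(x)-\scal{x}{z}\quad\text{and}\quad
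\boldsymbol g(t,t')=\sum_k\big(g_k(t_k)+h_k(t'_k)\big).
\]
Then $(\boldsymbol x^*,\boldsymbol v^*)\in
T(\boldsymbol x,\boldsymbol v)$ means that
\begin{equation}
\label{e:subg}
\boldsymbol x^*-\boldsymbol L^*\boldsymbol v\in
\partial\boldsymbol f(\boldsymbol x)\quad\text{and}\quad
\boldsymbol v\in\partial\boldsymbol g
(\boldsymbol L\boldsymbol x+\boldsymbol v^*).
\end{equation}
Write $\overline u=(\overline{\boldsymbol x},\overline{\boldsymbol v})$.
By \eqref{e:subg}, $\overline{\boldsymbol x}$ minimizes
$\boldsymbol f+\boldsymbol g\circ\boldsymbol L$. The objective in
\eqref{e:min} is the infimum of this function over $y$. Hence
$\overline x$ solves \eqref{e:min}, and both problems have the same
optimal value $\overline\vartheta$.

Adding the subgradient inequalities, first at $\overline u$ and then at a
point satisfying \eqref{e:subg}, we obtain
\[
\scal{\overline{\boldsymbol v}}{\boldsymbol v^*}
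\leq\boldsymbol f(\boldsymbol x)
+\boldsymbol g(\boldsymbol L\boldsymbol x+\boldsymbol v^*)
-\overline\vartheta
\leq\scal{\boldsymbol x-\overline{\boldsymbol x}}{\boldsymbol x^*}
+\scal{\boldsymbol v}{\boldsymbol v^*}.
\]
Along the points $(q_n,s_n)$ of \eqref{e:shadow}, both bounds tend to
$0$. This proves the first claim of (i), with $x'_n$ the first component
of $\boldsymbol x$ and with $((t_{k,n})_k,(t'_{k,n})_k)=
\boldsymbol L\boldsymbol x+\boldsymbol v^*$. Finally, uniform convexity
at a point makes the subdifferential uniformly monotone there, and strong
convexity makes it strongly monotone. The remaining claims thus follow
from Theorem~\ref{t:1}(i)--(ii).
\end{proof}

In the image restoration model of \cite[Section~5]{Beck14}, $\ell$ is
quadratic. With a constant step size, case [b] applies, and
Theorem~\ref{t:2}(i) holds as soon as $\varepsilon_n=o(n^{-3/4})$.

\section{A worst-case example}
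\label{sec:5}

\subsection{The model}

Take $r=1$, $\HH=\KK_1=\ell^2(\NN)$, $\GG_1=\RR$, $z=0$, $A=\Id$, $C=0$,
$\mu=0$, $B_1^{-1}=0$, and $D_1^{-1}=0$. Writing coordinates as
superscripts, set
\begin{equation}
L_1x=x^{(0)}\quad\text{and}\quad(M_1y)^{(j)}=y^{(j)}-y^{(j+1)}.
\end{equation}
If $\iota_{\{0\}}$ denotes the indicator function of $\{0\}$, this is the
problem
\begin{equation}
\label{e:ex}
\underset{x\in\ell^2(\NN)}{\text{minimize}}\;\;\tfrac12\|x\|^2+
\big((\iota_{\{0\}}\circ L_1)\infconv(\iota_{\{0\}}\circ M_1)\big)(x).
\end{equation}
Here $\overline u=0$ is a zero of $T$, $\overline x=0$, and
$\beta=\sqrt6$. Multiplying $A$, $L_1$, and $M_1$ by a common positive
factor has the same effect on the iteration as rescaling the step sizes.
It therefore suffices to treat this value of $\beta$.

The points $(x,y,v,w)\in\XX$ such that $x^{(j)}=0$ for all $j\geq1$ form
a subspace which is invariant under the exact iteration. We identify it
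isometrically with $\ell^2(\NN)$ through
\[
\zeta=\big(x^{(0)},v,y^{(0)},w^{(0)},y^{(1)},w^{(1)},\ldots\big),
\]
and we denote its canonical basis by $(\mathsf e_j)_{j\in\NN}$. On this
subspace, $U$ is the projector $\Pi$ onto $\RR\mathsf e_0$, and $Q=S$,
where
\begin{equation}
(S\zeta)^{(0)}=\zeta^{(1)}\quad\text{and}\quad
(S\zeta)^{(j)}=\zeta^{(j+1)}-\zeta^{(j-1)}\quad(j\geq1).
\end{equation}
The exact step $u_n\mapsto p_n+e_n$ is the linear map
\begin{align}
F_n&=\gamma_nS+(\Id-\gamma_nS)(\Id+\gamma_n\Pi)^{-1}(\Id-\gamma_nS)
\label{e:F1}\\
&=\Id-\gamma_nG_n(\Pi+S),\quad\text{where}\quad
G_n=(\Id-\gamma_nS)(\Id+\gamma_n\Pi)^{-1}.
\label{e:F2}
\end{align}
One may picture a transmission line with an absorbing end. Errors
committed at different times travel along the line, and they can be
arranged to reach the end simultaneously.

\subsection{The lower bound}

For $0\leq i\leq N$, set
$\varphi_{i,N}=F_i^*\cdots F_{N-1}^*\mathsf e_0$, so that
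$\varphi_{N,N}=\mathsf e_0$.

\begin{lemma}
\label{l:4}
There is a constant $c_0>0$ such that
$\|\varphi_{i,N}\|\geq c_0(N-i+1)^{-1/4}$ whenever $0\leq i\leq N$.
\end{lemma}
\begin{proof}
Fix $N$ and write $\varphi_n=\varphi_{n,N}$. By \eqref{e:F1}, $F_n^*$ is
the exact step associated with the pair $(\Pi,-S)$. Let $p$, $d$, and $e$
be the vectors of \eqref{e:fbf} for this step applied to
$\varphi_{n+1}$. Then $d-e=\gamma_n(\Pi-S)p$, and \eqref{e:two} with
$q=s=h=0$ gives
\[
\|\varphi_n\|^2\leq\|\varphi_{n+1}\|^2-(1-\sigma^2)\|d\|^2
-2\gamma_n|p^{(0)}|^2.
\]
Since $d=\gamma_n(\Id+\gamma_n\Pi)^{-1}(\Pi-S)\varphi_{n+1}$, we also have
\[
\varphi_{n+1}^{(0)}=p^{(0)}+d^{(0)}\quad\text{and}\quad
\varphi_{n+1}^{(0)}-\varphi_{n+1}^{(1)}
=\frac{1+\gamma_n}{\gamma_n}\,d^{(0)}.
\]
Summing over $n$ and using $\|\varphi_N\|=1$, we obtain
\begin{equation}
\label{e:loc}
\sum_{n=1}^N\big(|\varphi_n^{(0)}|^2+|\varphi_n^{(1)}|^2\big)\leq c.
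\end{equation}

The matrices $F_n$ are banded. Hence each $\varphi_n$ is finitely
supported, and $F_n$ acts on arbitrary complex sequences. For
$\omega\in[-\pi,\pi]$, set
\[
\tau=-\exp(\mathrm i\omega),\quad\zeta_\omega=(\tau^j)_{j\in\NN},
\quad\text{and}\quad\varkappa=\tau-\tau^{-1}=-2\mathrm i\sin\omega.
\]
Then
\[
S\zeta_\omega=\varkappa\zeta_\omega+\tau^{-1}\mathsf e_0
\quad\text{and}\quad
(\Pi+S)\zeta_\omega=\varkappa\zeta_\omega+(1+\tau^{-1})\mathsf e_0,
\]
where $|\varkappa|\leq2|\omega|$ and $|1+\tau^{-1}|\leq|\omega|$. Since
$(\Id+\gamma_n\Pi)^{-1}=\Id-\gamma_n(1+\gamma_n)^{-1}\Pi$ and
$S\mathsf e_0=-\mathsf e_1$, the vectors $G_n\mathsf e_0$ and
$G_n\zeta_\omega-(1-\gamma_n\varkappa)\zeta_\omega$ lie in the span of
$\mathsf e_0$ and $\mathsf e_1$ and are uniformly bounded. Thus
\eqref{e:F2} yields
\begin{equation}
\label{e:wave}
F_n\zeta_\omega=m_n\zeta_\omega+\psi_n,\quad\text{where}\quad
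m_n=1-\gamma_n\varkappa+\gamma_n^2\varkappa^2,
\end{equation}
and where $\psi_n$ lies in the span of $\mathsf e_0$ and $\mathsf e_1$
and satisfies $\|\psi_n\|\leq c|\omega|$. We have
$|m_n|^2=1-\gamma_n^2|\varkappa|^2+\gamma_n^4|\varkappa|^4$ and, since
$\gamma_n<1/\sqrt6$, $\gamma_n|\varkappa|\leq\min\{1,|\omega|\}$. Hence
$1-\omega^2\leq|m_n|\leq1$.

Set $\widehat\varphi_n(\omega)=\sum_j\varphi_n^{(j)}\tau^j$. Then
$\widehat\varphi_N=1$ and, by \eqref{e:wave},
\[
\widehat\varphi_n(\omega)=m_n\widehat\varphi_{n+1}(\omega)
+\varphi_{n+1}^{(0)}\psi_n^{(0)}+\varphi_{n+1}^{(1)}\psi_n^{(1)}.
\]
We iterate this relation and use \eqref{e:loc} with the Cauchy--Schwarz
inequality. For $|\omega|\leq1$, the outcome is
\[
|\widehat\varphi_i(\omega)|\geq1-(N-i)\omega^2-c|\omega|\sqrt{N-i}.
\]
There is therefore a constant $c_4\in\left]0,1\right]$ such that
$|\widehat\varphi_i(\omega)|\geq1/2$ whenever
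$|\omega|\leq c_4/\sqrt{N-i+1}$. By Parseval's identity,
\[
\|\varphi_i\|^2=\frac1{2\pi}\int_{-\pi}^\pi
|\widehat\varphi_i(\omega)|^2\,d\omega
\geq\frac{c_4}{4\pi\sqrt{N-i+1}}.\qedhere
\]
\end{proof}

\begin{proposition}
\label{p:3}
Apply \eqref{e:algo} to \eqref{e:ex}, with step sizes satisfying
\eqref{e:steps} and arbitrary tolerances $(\varepsilon_n)_{n\in\NN}$.
\begin{enumerate}
\item
For every $N\in\NN$ and $\rho\geq0$, there are an initial point with
$\|u_0-\overline u\|=\rho$ and errors within the tolerances such that
\[
\|x_N-\overline x\|\geq c_0\bigg(\frac{\rho}{(N+1)^{1/4}}
+\sum_{i=0}^{N-1}\frac{\varepsilon_i}{(N-i)^{1/4}}\bigg).
\]
Thus \eqref{e:main} is optimal up to the value of its constant.
\item
If \eqref{e:crit} fails and $u_0=\overline u$, there are errors within
the tolerances for which $(x_n)_{n\in\NN}$ does not converge weakly to
$\overline x$.
\end{enumerate}
\end{proposition}
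\begin{proof}
We work in the invariant subspace and commit an error $b_n$, with
$\|b_n\|\leq\varepsilon_n$, in $\widehat q_n$ only. Then
$u_{n+1}=F_nu_n+b_n$, and therefore
\begin{equation}
\label{e:duh}
x_N^{(0)}=\scal{\varphi_{0,N}}{u_0}
+\sum_{i=0}^{N-1}\scal{\varphi_{i+1,N}}{b_i}.
\end{equation}

(i): Take $u_0=\rho\varphi_{0,N}/\|\varphi_{0,N}\|$ and
$b_i=\varepsilon_i\varphi_{i+1,N}/\|\varphi_{i+1,N}\|$, and apply
Lemma~\ref{l:4}.

(ii): There is $\delta>0$ such that the sum in \eqref{e:crit} exceeds
$2\delta$ infinitely often. Any fixed number of its initial terms tends
to $0$. We can thus find $0=N_0<N_1<\cdots$ such that
\[
(\forall j\geq1)\quad\sum_{N_{j-1}\leq i<N_j}
\frac{\varepsilon_i}{(N_j-i)^{1/4}}\geq\delta.
\]
We define the errors block by block. Once $b_i$ is known for $i<N_{j-1}$,
choose $\varsigma_j\in\{-1,1\}$ such that
$\varsigma_j\sum_{i<N_{j-1}}\scal{\varphi_{i+1,N_j}}{b_i}\geq0$, and set
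\[
b_i=\varsigma_j\varepsilon_i
\frac{\varphi_{i+1,N_j}}{\|\varphi_{i+1,N_j}\|}
\quad(N_{j-1}\leq i<N_j).
\]
Since $u_0=0$, \eqref{e:duh} and Lemma~\ref{l:4} give
$|x_{N_j}^{(0)}|\geq c_0\delta$ for every $j\geq1$. Hence
$(x_n)_{n\in\NN}$ does not converge weakly to $\overline x=0$.
\end{proof}

\end{document}
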